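\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\FE}{\mathcal{F}_E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Convergence of the steepest-ascent flow for E-optimal designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained Wasserstein steepest-ascent flow of Shi, Toh, Tong and Wong searches for an $E$-optimal design by transporting the design points. Their main theorem shows that its limit points are stationary, but leaves convergence open. For subanalytic models, including polynomial and logistic regression on cubes and balls, we prove convergence from every finitely supported design at a rate $t^{-\gamma}$, with an exponent independent of the number $N$ of particles. The known $O(T^{-1})$ bound on the smallest squared speed improves to $O(T^{-2-2\gamma})$. With equal weights, the length of the trajectory is at most polynomial in $N$, and for algebraic models so is the constant in the speed bound. For arbitrary initial designs, we settle the convergence question for polynomial regression on subintervals of $[-1,1]$. The flow always converges, except for straight-line regression on the whole interval, where it can oscillate forever. The same example shows that the constants must grow with $N$.
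\end{abstract}

\section{Introduction}

Optimal experimental designs are rarely available in closed form, and in practice they are computed iteratively. Since an approximate design is a probability measure, one way to improve it is to move its support points along a gradient flow in the space of measures. A user of such a method needs to know whether the design settles down, how quickly it does so, and how the answer depends on the number of points being moved.

Let $\Omega\subset\R^d$ be a nonempty compact convex design space, and let the regression vector $f$, with values in $\R^m$, be continuously differentiable near $\Omega$. The information matrix and the $E$-criterion of a design $\rho$ are
\[
M_\rho=\int_\Omega f(x)f(x)^\T\,\rho(dx),\qquad \FE(\rho)=\lambda_{\min}(M_\rho).
\]
Wasserstein gradient flows for the smooth $A$- and $D$-criteria were studied by \citet{jin}. For the nonsmooth criterion $\FE$, \citet{shi} introduced a constrained steepest-ascent flow. Their Theorem~1 takes a solution as given and shows that its dissipation is finite, that its speed vanishes along a sequence of times, and that its limit points are stationary. Their Remark~5 bounds the smallest squared speed on $[0,T]$ by $O(T^{-1})$.

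Convergence of the whole trajectory is harder. In the related theory of wide neural networks it is often a hypothesis \citep{chizat,petit}. \citet{kim} proved it for certain smooth functions of the covariance matrix on $\R^d$, whose flow obeys a closed finite-dimensional equation. For a fixed number $N$ of particles, one can turn to the \L ojasiewicz inequality and its extensions \citep{kurdyka,bdl,dil}, which give finite length and a power rate. These results are applied in dimension $Nd$, and their exponents and constants depend on $N$. The explicit estimates of \citet{dk05,dk06} for polynomials, and of \citet{dinh} for extreme eigenvalues of polynomial matrices, deteriorate exponentially with the dimension. Such results also say nothing about designs with infinite support.

This paper strengthens the theorem of \citet{shi} for the same flow, in three ways.

\smallskip\noindent
(i) For subanalytic models, the flow converges from every finitely supported design, with a rate exponent that depends on the model alone. For equal weights, its length is bounded by a polynomial in $N$ (Theorem~\ref{thm:main}). Convergence for fixed $N$ is to be expected from the work just cited; the contribution is the control in $N$. Eigenvalues may be multiple, and stationary designs may be degenerate.

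\smallskip\noindent
(ii) For polynomial regression of degree at least two on $[-1,1]$, the flow converges from every initial probability measure. The same holds for every degree on a proper subinterval (Theorem~\ref{thm:poly}). The proof rests on a convergence criterion valid for all continuously differentiable models.

\smallskip\noindent
(iii) For straight-line regression on $[-1,1]$, the flow from a countably supported design can fail to converge, and an $N$-particle trajectory can have length at least a constant times $N$ (Proposition~\ref{prop:line}). Hence neither the finite support nor the growth in $N$ can be removed from~(i).

\medskip
\textit{Notation.}
Designs form the compact metric space $(\mathcal P_2(\Omega),W_2)$, where $W_2$ is the $2$-Wasserstein distance. The norm of $L^2(\rho;\R^d)$ is $\|\cdot\|_\rho$. We write $T_\Omega(x)$ and $N_\Omega(x)$ for the tangent and normal cones, $\Pi$ for Euclidean projection, and $\Delta$ for the positive semidefinite $m\times m$ matrices of unit trace. For a vector $w=(w_1,\ldots,w_N)$ of positive numbers with sum one, $\mathcal P_w$ is the set of designs $\sum_iw_i\delta_{x_i}$ with $x_i\in\Omega$. The points $x_i$ may coincide.

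\section{Constrained steepest-ascent flow and well-posedness}
\label{sec:flow}

\subsection{The steepest-ascent field}

We begin with the definitions and results needed from \citet{shi}. For $G\in\Delta$, put
\[
\phi_G=f^\T Gf,\qquad a_G=\nabla\phi_G,\qquad \bar a_G(x)=\Pi_{T_\Omega(x)}a_G(x).
\]
By Moreau's decomposition, $\bar a_G(x)$ is the element of least norm in $a_G(x)-N_\Omega(x)$. We have $\FE(\rho)=\min_{G\in\Delta}\int\phi_G\,d\rho$, and $\mathcal G(M_\rho)$ denotes the set of minimizers. The stationarity measure and the steepest-ascent field are
\begin{equation}\label{eq:field}
m_\Omega(\rho)=\min_{G\in\mathcal G(M_\rho)}\|\bar a_G\|_\rho,\qquad
\bar\nabla_{W_2}\FE(\rho)=\bar a_{G^\star_\rho},
\end{equation}
where $G^\star_\rho$ attains the minimum. A design is stationary exactly when $m_\Omega(\rho)=0$ \citep[Propositions~5 and~6]{shi}. A solution of the flow is a locally absolutely continuous curve in $\mathcal P_2(\Omega)$ such that
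\begin{equation}\label{eq:flow}
\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0,\qquad v_t=\bar\nabla_{W_2}\FE(\rho_t),
\end{equation}
in distributions on $(0,\infty)\times\R^d$. Its speed is $\|v_t\|_{\rho_t}=m_\Omega(\rho_t)$. Every solution satisfies
\begin{equation}\label{eq:energy}
\FE(\rho_t)-\FE(\rho_s)=\int_s^tm_\Omega(\rho_r)^2\,dr,
\end{equation}
and its limit points are stationary \citep[Proposition~7 and Theorem~1]{shi}. By \eqref{eq:energy}, they all have the same criterion value.

We also use Lemmas~A.3 and~A.4 of that paper. The function $(x,G)\mapsto\|\bar a_G(x)\|$ is lower semicontinuous. If $\rho_k\to\rho$, $G_k\in\mathcal G(M_{\rho_k})$ and $G_k\to G$, then
\begin{equation}\label{eq:lsc}
G\in\mathcal G(M_\rho),\qquad \|\bar a_G\|_\rho\le\liminf_k\|\bar a_{G_k}\|_{\rho_k}.
\end{equation}
In particular, $m_\Omega$ is lower semicontinuous.

\subsection{Existence, uniqueness and decay of the speed}

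When $\nabla f$ is Lipschitz, existence need not be assumed. The next statement is a routine application of the theory of \citet{brezis}, after designs are represented as laws of random vectors. Details are in Appendix~\ref{app:flow}.

\begin{proposition}[Well-posedness]\label{prop:wp}
Suppose that $\nabla f$ is Lipschitz on $\Omega$, and let $L$ be a common Lipschitz constant of the fields $a_G$. For every $\rho_0$, equation \eqref{eq:flow} has exactly one solution. It has the form $\rho_t=(X_t)_\#\rho_0$ for maps $X_t:\Omega\to\Omega$ with $\dot X_t=v_t\circ X_t$ in $L^2(\rho_0;\R^d)$ for almost every $t$. For $0\le s\le t$,
\begin{equation}\label{eq:speed}
W_2(\rho_s,\rho_t)\le\|X_t-X_s\|_{\rho_0}\le\int_s^tm_\Omega(\rho_r)\,dr,
\qquad m_\Omega(\rho_t)\le e^{L(t-s)}m_\Omega(\rho_s).
\end{equation}
\end{proposition}

Thus the flow preserves each set $\mathcal P_w$. Moreover, \eqref{eq:energy} and \eqref{eq:speed} give
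\begin{equation}\label{eq:last}
\|v_t\|_{\rho_t}^2\le e^{2L}\{\FE(\rho_t)-\FE(\rho_{t-1})\},\qquad t\ge1,
\end{equation}
so the speed tends to zero as $t\to\infty$, for every initial design.

\section{Convergence from finitely supported designs}
\label{sec:finite}

\subsection{Reduction to a bounded number of support points}

Smoothness alone cannot ensure convergence. With one parameter and one particle, the flow is the gradient flow of $f^2$, and bounded trajectories of smooth gradient fields need not converge \citep{palis}. We therefore work with the following classes.

\begin{definition}[Subanalytic and algebraic models]
The model $(f,\Omega)$ is subanalytic if $\nabla f$ is Lipschitz on $\Omega$ and the graph of $(f,\nabla f)$ over $\Omega$ is a subanalytic set. It is algebraic if $f$ is polynomial, $\Omega$ is defined by finitely many polynomial inequalities, and all coefficients are real algebraic numbers.
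\end{definition}

A model is subanalytic whenever $\Omega$ is semialgebraic and $f$ is real analytic near $\Omega$. This covers every model in the experiments of \citet{shi}. Their response surface models on the cube and the ball are algebraic.

Let $\Sigma_K$ be the probability simplex in $\R^K$, and write $\rho_{\alpha,y}=\sum_{j=1}^K\alpha_j\delta_{y_j}$ for $\alpha\in\Sigma_K$ and $y\in\Omega^K$. Let $\mathcal A_K(w)\subset\Sigma_K$ be the finite set of vectors obtained by dividing $w_1,\ldots,w_N$ into $K$ possibly empty groups and summing each group. For equal weights the sums are multiples of $1/N$, so
\begin{equation}\label{eq:count}
|\mathcal A_K(w)|\le(N+1)^K.
\end{equation}

\begin{proposition}[Merging particles without increasing the speed]\label{prop:merge}
For a subanalytic model there is an integer $K$ with the following property. For every $N$, every $w$ and every $\rho\in\mathcal P_w$, there are $\alpha\in\mathcal A_K(w)$ and $y\in\Omega^K$ such that
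\[
M_{\rho_{\alpha,y}}=M_\rho,\qquad m_\Omega(\rho_{\alpha,y})\le m_\Omega(\rho).
\]
\end{proposition}

Carath\'eodory's theorem would give this with an unrestricted $\alpha\in\Sigma_K$. That would not suffice, because stationary values can fill an interval as the weights vary. The proof in Appendix~\ref{app:finite} adapts instead the degree principle for symmetric polynomials \citep{timofte,grw}.

\subsection{A \L ojasiewicz inequality with a common exponent}

Fix $K$ as above, and let $I=[0,U]$, where $U$ is an integer larger than $\max_\Omega\|f\|^2$. All criterion values lie in $I$. For $\alpha\in\Sigma_K$ and $u\in\R$, define the truncated least speed at level $u$ by
\[
s(\alpha,u)=\min\bigl[1,\ \inf\{m_\Omega(\rho_{\alpha,y}):y\in\Omega^K,\ \FE(\rho_{\alpha,y})=u\}\bigr],
\]
with $\inf\emptyset=\infty$. Proposition~\ref{prop:merge} implies
\begin{equation}\label{eq:lower}
m_\Omega(\rho)\ge\min_{\alpha\in\mathcal A_K(w)}s\{\alpha,\FE(\rho)\},\qquad\rho\in\mathcal P_w.
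\end{equation}
The function $s$ does not involve $N$, so it can be analysed once for all particle numbers. Put $Z(\alpha)=\{0\}\cup\{u:s(\alpha,u)=0\}$.

\begin{proposition}[Least speed on a level set]\label{prop:level}
For a subanalytic model there are $C_0<\infty$ and $\theta\in(1/2,1)$ such that, for every $\alpha\in\Sigma_K$:

\noindent
(i) $|Z(\alpha)|\le C_0$ and $\int_Is(\alpha,u)^{-1}\,du\le C_0$;

\noindent
(ii) there is $\kappa(\alpha)>0$ with $s(\alpha,u)\ge\kappa(\alpha)\dist\{u,Z(\alpha)\}^\theta$ for all $u\in I$.

\noindent
For an algebraic model there are also $c_0>0$ and an integer $k_0$ such that $\kappa(\alpha)\ge c_0N^{-k_0}$ whenever $N$ is a positive integer and $N\alpha\in\mathbb Z^K$.
\end{proposition}

This is proved in Appendix~\ref{app:finite} by following a curve of least speed across the level sets, an idea taken from \citet{kurdyka}; see also \citet{bdlm}. Combining it with \eqref{eq:lower} yields
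\begin{equation}\label{eq:loj}
m_\Omega(\rho)\ge\kappa_w\dist\{\FE(\rho),Z_w\}^\theta,\qquad\rho\in\mathcal P_w,
\end{equation}
where $Z_w$ is the union of the sets $Z(\alpha)$, and $\kappa_w>0$ the minimum of the numbers $\kappa(\alpha)$, over $\alpha\in\mathcal A_K(w)$.

\subsection{Convergence rates and trajectory length}

We can now state the main result.

\begin{theorem}[Convergence with an exponent independent of $N$]\label{thm:main}
For a subanalytic model there are positive constants $\gamma$, $C$ and $k$, depending only on $(f,\Omega)$, such that the following hold for every $N$, every $w$ and every $\rho_0\in\mathcal P_w$.

\noindent
(i) The solution of \eqref{eq:flow} has finite length, every particle converges, and the limit $\rho_\infty$ is stationary. As $t\to\infty$,
\begin{gather*}
W_2(\rho_t,\rho_\infty)=O(t^{-\gamma}),\\
\FE(\rho_\infty)-\FE(\rho_t)=O(t^{-1-2\gamma}),\qquad
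\|v_t\|_{\rho_t}^2=O(t^{-1-2\gamma}),
\end{gather*}
where the implied constants may depend on $\rho_0$.

\noindent
(ii) There is a constant $C_w$, independent of the initial locations, such that
\[
\inf_{0\le t\le T}\|v_t\|_{\rho_t}^2\le C_w\,T^{-2-2\gamma},\qquad T>0.
\]

\noindent
(iii) If $w_1=\cdots=w_N=1/N$, then
\[
\int_0^\infty\|v_t\|_{\rho_t}\,dt\le CN^k,
\]
and $\FE(\rho_\infty)$ takes at most $CN^k$ values as $\rho_0$ ranges over $\mathcal P_w$. If the model is also algebraic, then $C_w\le CN^k$.
\end{theorem}

\begin{proof}
Let $\gamma=(1-\theta)/(2\theta-1)$, so that $1+2\gamma=1/(2\theta-1)$ and $1+\gamma=\theta/(2\theta-1)$. Write $u_t=\FE(\rho_t)$ and $m_t=m_\Omega(\rho_t)$. By \eqref{eq:energy}, $u_t$ is nondecreasing and absolutely continuous, with $\dot u_t=m_t^2$ almost everywhere.

At almost every time with $m_t>0$, inequality \eqref{eq:lower} gives $m_t=\dot u_t/m_t\le\sum_\alpha\dot u_t/s(\alpha,u_t)$. Changing variables and using Proposition~\ref{prop:level}(i), we obtain
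\begin{equation}\label{eq:length}
\int_0^\infty m_t\,dt\le\sum_{\alpha\in\mathcal A_K(w)}\int_I\frac{du}{s(\alpha,u)}\le C_0|\mathcal A_K(w)|.
\end{equation}
By \eqref{eq:speed}, $X_t$ converges in $L^2(\rho_0;\R^d)$, so each particle converges. The limit $\rho_\infty\in\mathcal P_w$ is stationary, and \eqref{eq:loj} shows that $\FE(\rho_\infty)\in Z_w$.

Let $g_t=\FE(\rho_\infty)-u_t$. If $g_t$ vanishes at some time, the flow is constant afterwards. Otherwise, since $Z_w$ is finite, $m_t\ge\kappa_wg_t^\theta$ for large $t$. Then $\dot g_t\le-\kappa_w^2g_t^{2\theta}$, which integrates to $g_t=O(t^{-1-2\gamma})$. Also,
\[
W_2(\rho_t,\rho_\infty)\le\int_t^\infty\frac{-\dot g_r}{\kappa_wg_r^\theta}\,dr
=\frac{g_t^{1-\theta}}{\kappa_w(1-\theta)}=O(t^{-\gamma}).
\]
The bound on the speed follows from \eqref{eq:last}. This proves (i).

To prove (ii), let $\varepsilon=\inf_{t\le T}m_t$, which we may suppose positive. By \eqref{eq:loj},
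\begin{align*}
T=\int_0^T\frac{\dot u_t}{m_t^2}\,dt
&\le\int_I\frac{du}{\max\{\varepsilon,\kappa_w\dist(u,Z_w)^\theta\}^2}\\
&\le2|Z_w|\int_0^\infty\frac{dz}{\max(\varepsilon,\kappa_wz^\theta)^2}
=\frac{4\theta|Z_w|}{(2\theta-1)\kappa_w^{1/\theta}}\,\varepsilon^{-1/(1+\gamma)}.
\end{align*}
Thus (ii) holds with $C_w=\{4\theta|Z_w|\kappa_w^{-1/\theta}/(2\theta-1)\}^{2+2\gamma}$.

For equal weights, \eqref{eq:count} bounds both the length in \eqref{eq:length} and $|Z_w|$ by $C_0(N+1)^K$. For an algebraic model we also have $\kappa_w\ge c_0N^{-k_0}$. Part (iii) follows on choosing $C$ and $k$ large enough.
\end{proof}

\begin{remark}[Time to reach a tolerance]
The estimate of \citet{shi} guarantees that $m_\Omega(\rho_t)\le\varepsilon$ is reached within time $O(\varepsilon^{-2})$. For equal weights, the length bound gives time $CN^k\varepsilon^{-1}$. For algebraic models, parts (ii) and (iii) give a polynomial in $N$ times $\varepsilon^{-1/(1+\gamma)}$. The earlier estimate is free of $N$, and Proposition~\ref{prop:line} shows that its order is optimal among estimates with that property.
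\end{remark}

\section{Convergence from arbitrary initial designs}
\label{sec:general}

\subsection{Conservation of mass near a limit point}

For a design with infinite support, the set of merged weights is no longer finite and a different argument is needed. Moving mass across a region where the field is bounded away from zero uses a proportional amount of dissipation. Hence little mass can cross such a region at late times.

Call $x\in\Omega$ critical for $G$ if $\bar a_G(x)=0$, and let $\Lambda(\rho)=\{G\in\mathcal G(M_\rho):\|\bar a_G\|_\rho=0\}$. In this subsection $f$ is only assumed continuously differentiable. The three propositions of this section are proved in Appendix~\ref{app:general}.

\begin{proposition}[No exchange of mass]\label{prop:mass}
Let $\bar\rho=\sum_{j=1}^Jw_j\delta_{z_j}$ be a limit point of a solution of \eqref{eq:flow}. Suppose that the closed balls $B_j$ of radius $r>0$ about the points $z_j$ are disjoint, and that no point of $(B_j\cap\Omega)\setminus\{z_j\}$ is critical for any $G\in\Lambda(\bar\rho)$. If $\rho_t$ does not converge, then for every sufficiently small $\varepsilon>0$ it has a limit point $\tilde\rho$ with
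\[
W_2(\tilde\rho,\bar\rho)=\varepsilon,\qquad\tilde\rho(B_j)=w_j\quad(j=1,\ldots,J).
\]
\end{proposition}

\begin{corollary}[A convergence criterion]
In the setting of Proposition~\ref{prop:mass}, suppose that for some $G\in\Lambda(\bar\rho)$ every $z_j$ is a strict local maximizer of $\phi_G$ on $\Omega$. Then $\rho_t\to\bar\rho$.
\end{corollary}

\begin{proof}
Reduce $r$ until $z_j$ is the only maximizer of $\phi_G$ on $B_j\cap\Omega$. A limit point $\tilde\rho$ as in the proposition would satisfy $\FE(\tilde\rho)\le\int\phi_G\,d\tilde\rho<\int\phi_G\,d\bar\rho=\FE(\bar\rho)$. This is impossible, since all limit points have the same value.
\end{proof}

\subsection{Straight-line regression}

Some condition on the limit point or the model is necessary, even for very simple models.

\begin{proposition}[Oscillation and lower bounds]\label{prop:line}
Let $f(x)=(1,x)^\T$ and $\Omega=[-1,1]$.

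\noindent
(i) There is a countably supported $\rho_0$ for which neither $\rho_t$ nor $M_{\rho_t}$ converges.

\noindent
(ii) There is $c>0$ such that, for every large $N$, some equal-weight $N$-particle solution satisfies
\[
\int_0^\infty\|v_t\|_{\rho_t}\,dt\ge cN,\qquad
\inf_{0\le t\le cN^2}\|v_t\|_{\rho_t}\ge c/N.
\]
\end{proposition}

In the construction, a heavy interior atom drifts away from the endpoint that carries more mass. Light atoms, initially very close to it, separate one at a time and travel to alternate endpoints. Each arrival reverses the drift.

Taking $T=cN^2$ in (ii) gives $\inf_{t\le T}\|v_t\|_{\rho_t}^2\ge c^3/T$. So the order $T^{-1}$ cannot be improved uniformly in $N$.

\subsection{Polynomial regression}

Let $f(x)=(1,x,\ldots,x^n)^\T$ with $n\ge1$, and let $\Omega=[a,b]$ with $-1\le a<b\le1$. We identify a vector $p\in\R^{n+1}$ with the polynomial $p(x)=p^\T f(x)$. A stationary design can place mass at the zeros of its eigenvector polynomial. These are minimizers of $\phi_G$, so the corollary is not enough. The next result shows that such mass can be discarded without changing the criterion value.

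\begin{proposition}[Structure of stationary designs]\label{prop:structure}
Suppose that $n\ge2$ or $\Omega\ne[-1,1]$, and let $\rho$ be stationary with $\lambda=\FE(\rho)>0$. Then $\lambda$ is a simple eigenvalue of $M_\rho$, and its unit eigenvector $p$ has $n$ simple zeros in $(a,b)$. Let $\xi_0=a$ and $\xi_n=b$, and let $\xi_1<\cdots<\xi_{n-1}$ be the zeros of $p'$. Then $\rho$ is concentrated on the points $\xi_j$ and the zeros of $p$. Every weight $w_j=\rho(\{\xi_j\})$ is positive, and the smallest eigenvalue of
\[
M_\rho^{+}=\sum_{j=0}^nw_jf(\xi_j)f(\xi_j)^\T
\]
is simple and equal to $\lambda$, with eigenvector $p$.
\end{proposition}

\begin{theorem}[Convergence from every initial design]\label{thm:poly}
For polynomial regression of degree $n\ge1$ on $[a,b]\subset[-1,1]$, the solution of \eqref{eq:flow} converges in $W_2$ for every $\rho_0\in\mathcal P_2(\Omega)$ if and only if $n\ge2$ or $[a,b]\ne[-1,1]$. In that case the limit is a stationary design with at most $2n+1$ support points.
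\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:line}(i). For sufficiency, suppose first that $\FE(\rho_0)=0$. Then $\rho_0$ is concentrated on the zeros of a polynomial $p$ of unit norm. Taking $G=pp^\T$ in \eqref{eq:field} shows that $\rho_0$ is stationary, and the flow is constant by uniqueness.

Otherwise all limit points are stationary with a common value $\lambda>0$. Fix one of them, $\bar\rho$, and take $p$, $\xi_j$ and $w_j$ from Proposition~\ref{prop:structure}. Then $\Lambda(\bar\rho)=\{pp^\T\}$, and there are $2n+1$ critical points, namely the $\xi_j$ and the zeros of $p$. Since the zeros of $p$ are real, simple and interior, each $\xi_j$ is a strict local maximizer of $p^2$ on $\Omega$. Choose disjoint closed intervals of a common radius about all the critical points, so small that $\xi_j$ is the only maximizer of $p^2$ on the part of its interval lying in $\Omega$.

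Assume that the flow does not converge. Proposition~\ref{prop:mass} gives limit points $\tilde\rho\ne\bar\rho$, arbitrarily close to $\bar\rho$, that assign the same mass as $\bar\rho$ to each interval. Let $\tilde p$ and $\tilde\xi_j$ be associated with $\tilde\rho$ by Proposition~\ref{prop:structure}. Since $\lambda$ is simple, $\tilde p$ is close to $p$ after a choice of sign. The zeros of $p$ and $p'$ are simple. Hence, for $\tilde\rho$ close enough to $\bar\rho$, each interval contains exactly one critical point for $\tilde p\tilde p^\T$, and $\tilde\xi_j$ lies in the interval about $\xi_j$. It follows that $\tilde\rho(\{\tilde\xi_j\})=w_j$ and
\[
\lambda=\lambda_{\min}(M^+_{\tilde\rho})\le\sum_jw_jp(\tilde\xi_j)^2\le\sum_jw_jp(\xi_j)^2=\lambda.
\]
All $w_j$ are positive, so $\tilde\xi_j=\xi_j$ for every $j$. Therefore $M^+_{\tilde\rho}=M^+_{\bar\rho}$ and $\tilde p=\pm p$. The two designs have the same critical points and the same masses at them, which contradicts $\tilde\rho\ne\bar\rho$.
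\end{proof}

\section{Discussion}

For subanalytic models, the particle flow converges with a rate exponent that does not deteriorate as particles are added, and its length grows at most polynomially in their number. With infinite support, convergence depends on the model, and Theorem~\ref{thm:poly} decides it for polynomial regression on the standard interval.

The constants $\gamma$ and $k$ are not explicit, and the true growth of the length between the linear lower bound and the polynomial upper bound remains open. The results concern continuous time and do not cover a step-size rule for the discrete algorithm. They do not assert that the limit is $E$-optimal.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

\section{Additional preliminaries}

\subsection{Definable families}

Call a set or map definable if it is globally subanalytic. This class contains the semialgebraic sets and the compact subanalytic sets. A definable family consists of the fibres of one definable set. We use the following facts; see \citet{vdm}, and \citet[Proposition~5.2]{miller} for the last.

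\begin{enumerate}
\item[(D1)] A set described by a first-order formula in definable sets and maps is definable.
\item[(D2)] The members of a definable family can be partitioned into a bounded number of connected $C^1$ submanifolds, called cells, which again form definable families. In particular, the finite members have bounded cardinality.
\item[(D3)] A definable family of nonempty sets has a definable selection.
\item[(D4)] In a definable family of maps from subsets of $\R$ to $\R^n$, each domain is a union of boundedly many points and open intervals, and on each interval every coordinate is $C^1$ and monotone.
\item[(D5)] For a definable family of functions $g_z:(0,\infty)\to\R$, there is a finite set of rational exponents such that each $g_z$ either vanishes near zero or satisfies $g_z(t)\sim c_zt^r$ as $t\downarrow0$, with $c_z\ne0$ and $r$ in that set.
\end{enumerate}

\subsection{Sums with prescribed weights}

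The following tool is a form of the degree principle. The use of Lagrange multipliers to force summands to coincide follows \citet{grw}.

\begin{lemma}[Boundedly many distinct summands]\label{lem:sum}
For a definable family of compact sets $\Gamma\subset\R^n$, there is an integer $K$ with the following property. For any member $\Gamma$, any $N$, any $w_1,\ldots,w_N>0$ and any $z_1,\ldots,z_N\in\Gamma$, there are $y_1,\ldots,y_N\in\Gamma$ taking at most $K$ distinct values with $\sum_iw_iy_i=\sum_iw_iz_i$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the space of polynomials on $\R^n$ of degree at most $n+1$, and let $D=\dim\mathcal Q$. The sets
\[
S=\Gamma\cap\{g_1=\cdots=g_D=0\},\qquad g_1,\ldots,g_D\in\mathcal Q,
\]
form a definable family of compact sets. Every subspace of $\mathcal Q$ is spanned by $D$ elements, so the family is closed under intersection with level sets of elements of $\mathcal Q$.

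Partition these sets into cells by (D2). For $g\in\mathcal Q$, call $z\in S$ a critical point of $g$ if $dg$ vanishes on the tangent space at $z$ of the cell containing $z$. The critical points in one cell form a definable set, hence a finite union of connected $C^1$ manifolds, and $g$ is constant on each of them. So $g$ has finitely many critical values on $S$. By (D2), their number is at most some $B\ge1$ independent of $S$ and $g$.

Let $r(S)$ be the dimension of $\{g|_S:g\in\mathcal Q\}$. We show by induction on $r(S)$ that the conclusion holds for $S$ with $(n+1)B^{r(S)}$ distinct values. This is clear if $|S|\le n+1$. Otherwise $r(S)\ge n+2$, because $\mathcal Q$ interpolates arbitrary data at $n+2$ points. Choose affine functions $1,\ell_1,\ldots,\ell_q$, with $q\le n$, whose restrictions form a basis of the affine functions on $S$. There is then $h\in\mathcal Q$ such that $1,\ell_1,\ldots,\ell_q,h$ are linearly independent on $S$.

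Minimize $\sum_iw_ih(y_i)$ over $y\in S^N$ subject to
\[
\sum_iw_i\ell_j(y_i)=\sum_iw_i\ell_j(z_i),\qquad j=1,\ldots,q.
\]
The feasible set is nonempty and compact, and its elements satisfy $\sum_iw_iy_i=\sum_iw_iz_i$. Let $y$ be a minimizer. On the product of the cells containing the $y_i$, the differentials at $y$ of the objective and the constraints are linearly dependent, since otherwise the submersion theorem would give a better feasible point. As $w_i>0$, every $y_i$ is therefore a critical point of one nontrivial linear combination $g$ of $h,\ell_1,\ldots,\ell_q$.

The points $y_i$ thus lie in at most $B$ sets $S_c=S\cap\{g=c\}$. The polynomial $g-c$ vanishes on $S_c$ but not on all of $S$, so $r(S_c)<r(S)$. Apply the induction hypothesis separately to the points in each $S_c$. This preserves each partial sum and leaves at most $B(n+1)B^{r(S)-1}$ distinct values. The lemma follows with $K=(n+1)B^D$.
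\end{proof}

\section{Proofs for Section~\ref{sec:flow}}
\label{app:flow}

\subsection{Proof of Proposition~\ref{prop:wp}}

We use the following result \citep[Ch.~III]{brezis}; see also \citet[Section~4.1]{barbu}. Let $\Psi$ be proper, convex and lower semicontinuous on a Hilbert space, and put $\mathcal D(X)=LX-\partial\Psi(X)$. If $\mathcal D(X_0)\ne\emptyset$, then $\dot X_t\in\mathcal D(X_t)$ has a locally Lipschitz solution starting at $X_0$, unique on every interval $[0,T]$. Its right derivative at every $t$ is the element of least norm in $\mathcal D(X_t)$, and $e^{-Lt}$ times this norm is nonincreasing.

\begin{proof}
\textit{Step 1: The lifted criterion.}
For a probability measure $P$ on any space, let $\mathcal K$ be the set of $\Omega$-valued elements of $L^2(P;\R^d)$. Define
\[
\Psi(X)=\frac L2\|X\|_P^2-\FE(X_\#P)=\max_{G\in\Delta}\int\Bigl\{\frac L2\|X\|^2-\phi_G(X)\Bigr\}\,dP
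\]
on $\mathcal K$, and $\Psi=\infty$ elsewhere. This function is convex and lower semicontinuous.

Fix $X\in\mathcal K$ with law $\rho$. We have $\xi\in\mathcal D(X)$ exactly when $X$ minimizes $\max_GJ(\cdot,G)$ over $\mathcal K$, where
\[
J(Y,G)=\int\Bigl\{\frac L2\|Y-X\|^2-\phi_G(Y)+\xi^\T Y\Bigr\}\,dP.
\]
The set $\mathcal K$ is convex and weakly compact. The function $J$ is convex and weakly lower semicontinuous in $Y$, and affine in $G$. By the minimax theorem, $\xi\in\mathcal D(X)$ exactly when $(X,G)$ is a saddle point for some $G\in\Delta$. This means that $G\in\mathcal G(M_\rho)$ and $a_G(X)-\xi\in N_\Omega(X)$ almost surely. Hence $\mathcal D(X)$ is nonempty, and by \eqref{eq:field} its element of least norm is $\bar\nabla_{W_2}\FE(\rho)\circ X$.

\textit{Step 2: Existence.}
Take $P=\rho_0$, let $X_0$ be the identity, and put $\rho_t=(X_t)_\#\rho_0$. Then $\dot X_t=v_t\circ X_t$, and \eqref{eq:speed} follows from the quoted result. The conditional expectation of $\dot X_t$ given $(t,X_t)$ provides a jointly Borel version of $v_t$. Differentiating $\int\chi(X_t)\,d\rho_0$ for smooth $\chi$ gives \eqref{eq:flow}.

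\textit{Step 3: Uniqueness.}
Let $\tilde\rho_t$ be any solution starting at $\rho_0$. Its velocity field is bounded. By the superposition principle \citep[Theorem~8.2.1]{ags}, there is a probability measure $P$ on the integral curves of this field over $[0,T]$ whose evaluation maps $Y_t$ have laws $\tilde\rho_t$. By Step~1, both $Y_t$ and $X_t\circ Y_0$ solve the differential inclusion in $L^2(P;\R^d)$ from $Y_0$. They coincide, so $\tilde\rho_t=\rho_t$.
\end{proof}

\section{Proofs for Section~\ref{sec:finite}}
\label{app:finite}

\subsection{Proof of Proposition~\ref{prop:merge}}

\begin{proof}
Let $A$ bound $\|a_G(x)\|$ on $\Delta\times\Omega$. The normal cone has a closed definable graph, so the sets
\[
\Gamma_G=\bigl\{\bigl(f(x)f(x)^\T,\ \|a_G(x)-\nu\|^2\bigr):x\in\Omega,\ \nu\in N_\Omega(x),\ \|\nu\|\le A\bigr\}
\]
form a definable family of compact sets. Let $K$ be given by Lemma~\ref{lem:sum}.

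For $\rho=\sum_iw_i\delta_{x_i}$, take $G=G^\star_\rho$ and $\nu_i=\Pi_{N_\Omega(x_i)}a_G(x_i)$. The pairs $(x_i,\nu_i)$ give points of $\Gamma_G$ with weighted sum $(M_\rho,m_\Omega(\rho)^2)$. Apply the lemma and group equal summands. This gives $\alpha\in\mathcal A_K(w)$, $y\in\Omega^K$ and $\tilde\nu_j\in N_\Omega(y_j)$ such that
\[
M_{\rho_{\alpha,y}}=M_\rho,\qquad\sum_j\alpha_j\|a_G(y_j)-\tilde\nu_j\|^2=m_\Omega(\rho)^2.
\]
The first identity shows that $G\in\mathcal G(M_{\rho_{\alpha,y}})$. Since $\|\bar a_G(y_j)\|\le\|a_G(y_j)-\tilde\nu_j\|$, the second gives $m_\Omega(\rho_{\alpha,y})\le m_\Omega(\rho)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:level}}

\begin{proof}
By \eqref{eq:field} and (D1), the function $s$ is definable. Since $m_\Omega$ is lower semicontinuous, $\FE$ is continuous and $\Omega^K$ is compact, $s(\alpha,\cdot)$ is lower semicontinuous, and the infimum defining it is attained whenever it is finite.

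\textit{Step 1: Integrability.}
On $J_\alpha=\{u:s(\alpha,u)<1\}\subset I$, use (D3) to select a minimizer $y(u)$, definably in $(\alpha,u)$. By (D4), there is $B$ independent of $\alpha$ such that $J_\alpha$ consists of at most $B$ points and at most $B$ open intervals on which all coordinates of $y$ are $C^1$ and monotone.

Fix $u$ in one of these intervals, and let $G$ attain the minimum in \eqref{eq:field} for $\rho_{\alpha,y(u)}$. The function $z\mapsto\sum_j\alpha_j\phi_G\{y_j(z)\}-z$ is nonnegative and vanishes at $u$, so its derivative there is zero. For $\nu\in N_\Omega\{y_j(u)\}$, the function $z\mapsto\nu^\T y_j(z)$ is maximal at $u$, so $\nu^\T y_j'(u)=0$. Consequently,
\[
1=\sum_j\alpha_ja_G(y_j)^\T y_j'=\sum_j\alpha_j\bar a_G(y_j)^\T y_j'\le s(\alpha,u)\,\|y'(u)\|.
\]
Thus $s(\alpha,\cdot)$ has at most $B$ zeros. Monotonicity of the $Kd$ coordinates gives
\[
\int_I\frac{du}{s(\alpha,u)}\le U+BKd\operatorname{diam}(\Omega),
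\]
which proves (i).

\textit{Step 2: The exponent.}
Apply (D5) to the functions $t\mapsto s(\alpha,u\pm t)$, with parameters $\alpha$, $u$ and the sign. They are positive for small $t$. Their reciprocals are integrable near zero, by Step~1 and because $s=1$ outside $I$. Only finitely many exponents occur, and each is therefore less than one. Choose a rational $\theta\in(1/2,1)$ larger than all of them, and set
\[
\kappa(\alpha)=\inf_{u\in I\setminus Z(\alpha)}\frac{s(\alpha,u)}{\dist\{u,Z(\alpha)\}^\theta}.
\]
By the choice of $\theta$, the ratio is bounded away from zero near each point of the finite set $Z(\alpha)$. Outside small neighbourhoods of these points, it is bounded away from zero by lower semicontinuity and compactness. Hence $0<\kappa(\alpha)<\infty$, proving (ii).

\textit{Step 3: Algebraic models.}
For an algebraic model, the graph of $\kappa$ is described by a first-order formula in the ordered field $\R$ with integer coefficients. Here we use that $\theta$ is rational and that every real algebraic number has such a description. By the Tarski--Seidenberg theorem, membership in the graph is determined by the signs of finitely many polynomials $P_l(\alpha,z)$ with integer coefficients. Let $k_0$ bound their degrees.

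For each $\alpha$, the number $\kappa(\alpha)$ is a root of some $P_l(\alpha,\cdot)$ that is not identically zero. Otherwise all the signs would be constant for $z$ near $\kappa(\alpha)$, and the graph would contain a vertical segment. If $N\alpha\in\mathbb Z^K$, then $N^{k_0}P_l(\alpha,\cdot)$ has integer coefficients bounded by $C_1N^{k_0}$, with $C_1$ independent of $\alpha$ and $N$. Cauchy's bound, applied to the reciprocal polynomial, shows that its nonzero roots have modulus at least $(1+C_1N^{k_0})^{-1}$. This gives the last assertion.
\end{proof}

\section{Proofs for Section~\ref{sec:general}}
\label{app:general}

\subsection{Proof of Proposition~\ref{prop:mass}}

\begin{proof}
Let $S$ be the compact set of $x\in\Omega$ with $r/2\le\|x-z_j\|\le r$ for some $j$. We claim that there is $c>0$ such that $\|\bar a_{G^\star_\rho}\|\ge c$ on $S$ whenever $W_2(\rho,\bar\rho)\le c$ and $m_\Omega(\rho)\le c$.

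If not, there are $\rho_k\to\bar\rho$ and $x_k\in S$ with $m_\Omega(\rho_k)\to0$ and $\bar a_{G^\star_{\rho_k}}(x_k)\to0$. Along a subsequence, $G^\star_{\rho_k}\to G$ and $x_k\to x\in S$. By \eqref{eq:lsc}, $G\in\Lambda(\bar\rho)$, and by lower semicontinuity $x$ is critical for $G$. This contradicts the hypothesis.

It follows that, whenever $W_2(\rho_t,\bar\rho)\le c$,
\begin{equation}\label{eq:flux}
\int_S\|v_t\|\,d\rho_t\le m_\Omega(\rho_t)^2/c.
\end{equation}
Indeed, this follows from the claim when $m_\Omega(\rho_t)\le c$, and from the Cauchy--Schwarz inequality otherwise.

Let $0<\varepsilon<\min\{c,\limsup_tW_2(\rho_t,\bar\rho)\}$. Choose $s_k\to\infty$ with $\rho_{s_k}\to\bar\rho$. For large $k$, let $t_k$ be the first time after $s_k$ at which $W_2(\rho_t,\bar\rho)=\varepsilon$. Choose smooth $\chi_j:\R^d\to[0,1]$, supported in $B_j$ and equal to one within distance $r/2$ of $z_j$. By \eqref{eq:flow} and \eqref{eq:flux},
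\[
\Bigl|\int\chi_j\,d\rho_{t_k}-\int\chi_j\,d\rho_{s_k}\Bigr|
\le\frac{\|\nabla\chi_j\|_\infty}{c}\int_{s_k}^\infty m_\Omega(\rho_t)^2\,dt\to0.
\]
Any limit point $\tilde\rho$ of $\rho_{t_k}$ therefore satisfies $W_2(\tilde\rho,\bar\rho)=\varepsilon$ and $\tilde\rho(B_j)\ge\int\chi_j\,d\tilde\rho=w_j$. The weights sum to one, so these inequalities are equalities.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:line}}

\begin{proof}
\textit{Step 1: The field.}
Put $\mu=\int x\,d\rho$ and $\beta=\int(1-x^2)\,d\rho$, and suppose that $\beta>0$. Let $R:\R\to(-1,1)$ be the smooth inverse of $r\mapsto r/(1-r^2)$, and set $r=R(\mu/\beta)$. Direct multiplication shows that $(-r,1)^\T$ is an eigenvector of $M_\rho$ with eigenvalue $1-\beta/(1-r^2)$. This is less than half the trace, so it is the simple smallest eigenvalue.

The field is therefore $2(x-r)/(1+r^2)$ on $(-1,1)$ and zero at $\pm1$. Since $|r|<1$, an atom that reaches an endpoint stays there. Introduce the time $\tau$ by $d\tau/dt=2/(1+r^2)\in[1,2]$. Interior atoms then obey $dx/d\tau=x-r$, so their mutual distances grow exactly as $e^\tau$.

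\textit{Step 2: The initial design.}
Let $\eta<1/16$ be a small positive constant, let $1\le J\le\infty$, and take $p_j>0$ for $0\le j<J$ with $\sum_jp_j\le\eta$. Define $\tau_0=0$, $\tau_{j+1}=\tau_j+1/(8p_j)$ and $\tau_\infty=\infty$. The design $\rho_0$ has mass $p_0$ at $1$ and, for $1\le j<J$, a light atom of mass $p_{j-1}+p_j$ at $(-1)^je^{-\tau_j}$. The remaining mass, at least $1-2\eta>1/2$, forms a heavy atom at $0$. Let $z(\tau)$ be its position.

We work on $[0,\tau_J]$, stopping at the first time, if any, when $|z|=1/2$. There $\beta\ge3/8$. Light atom $j$ is at $z+(-1)^je^{\tau-\tau_j}$ until it reaches the endpoint $(-1)^j$. It is interior for $\tau\le\tau_j-1$ and has arrived for $\tau\ge\tau_j+1$. Since $\tau_{j+1}-\tau_j>2$, the atoms arrive in order. Hence the imbalance $p=\rho(\{1\})-\rho(\{-1\})$ equals $(-1)^jp_j$ after exactly $j$ arrivals.

Let $\bar p=(-1)^jp_j$ on $[\tau_j,\tau_{j+1})$, and put
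\[
b=\rho\{(-1,1)\}\in[1/2,1],\qquad h=\int_{(-1,1)}|x-z|\,d\rho.
\]
All implied constants below are absolute. Summing over the light atoms gives
\begin{equation}\label{eq:errors}
|p|+h=O(\eta),\qquad\int(h+p^2+|p-\bar p|)\,d\tau=O(\eta).
\end{equation}
In detail, the light atoms have total mass at most $2\eta$. While one of them is interior, both its distance from $z$ and the time integral of that distance are at most $3/2$. Also, $\int|p-\bar p|\,d\tau\le2\eta$ and $\int p^2\,d\tau\le\sum_jp_j^2\{1/(8p_j)+2\}$.

\textit{Step 3: Motion of the heavy atom.}
We have $\mu=p+bz+O(h)$ and $\beta=b(1-z^2)+O(h)$. The derivative of $R$ at $z/(1-z^2)$ is $(1-z^2)^2/(1+z^2)$. Taylor expansion at that point gives
\[
\frac{dz}{d\tau}=z-r=-\frac pb\,\frac{1-z^2}{1+z^2}+O(p^2+h).
\]
Let $H(z)=\int_0^z(1+x^2)/(1-x^2)\,dx$, so that $1\le H(z)/z\le5/3$ for $0<|z|\le1/2$. The mass $b$ is constant between arrivals, and its jumps total at most $2\eta$. Integration and \eqref{eq:errors} yield
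\[
bH\{z(\tau)\}=-\int_0^\tau\bar p+O(\eta).
\]
The integral lies in $[0,1/8]$. At $\tau_j$ it equals $0$ for even $j$ and $1/8$ for odd $j$.

For small $\eta$, it follows that $|z|\le1/4+O(\eta)<1/2$, so the stopping time is never reached. Furthermore, $\mu(\tau_j)=O(\eta)$ for even $j$, and $\mu(\tau_j)\le-3/40+O(\eta)$ for odd $j$. We fix $\eta$ so small that
\begin{equation}\label{eq:swing}
|\mu(\tau_{j+1})-\mu(\tau_j)|\ge1/20,\qquad0\le j<J.
\end{equation}

\textit{Step 4: Conclusion.}
For (i), take $J=\infty$ and $p_j=\eta2^{-j-1}$. By \eqref{eq:swing}, the entry $\mu$ of the information matrix does not converge, and hence neither does $\rho_t$.

For (ii), take $p_j=1/N$ and $J=\lfloor\eta N\rfloor$. All masses are multiples of $1/N$, so $\rho_0$ is an equal-weight $N$-particle design. The distance $W_2$ dominates the difference of means, so the length is at least $J/20$. Finally,
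\[
\int(x-r)(1+rx)\,d\rho=(1-r^2)\mu-r\beta=0.
\]
The endpoints contribute $(1-r^2)p$ to this integral, whence
\[
(1-r^2)|p|\le2\int_{(-1,1)}|x-r|\,d\rho\le2\|v_t\|_{\rho_t}.
\]
Here $|p|=1/N$ and $|r|\le R(8/3)<1$. The bound holds at least for $t\le\tau_J/2=JN/16$, which proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:structure}}

\begin{proof}
\textit{Step 1: A nonnegative matrix.}
Take any nodes $x_0<\cdots<x_n$ in $\Omega$. Their Lagrange basis polynomials are $\ell_j(x)=(-1)^{n-j}c_j\prod_{l\ne j}(x-x_l)$, with $c_j>0$. Put $A_{jk}=(-1)^{j+k}\ell_j^\T\ell_k$, using coefficient vectors. For $j\ne k$, let $g(x)=\prod_{l\ne j,k}(x-x_l)$. Parseval's identity gives
\[
A_{jk}=\frac{c_jc_k}{2\pi}\int_0^{2\pi}|g(e^{i\vartheta})|^2\{1+x_jx_k-(x_j+x_k)\cos\vartheta\}\,d\vartheta.
\]
The expression in braces equals
\[
(1-x_j)(1-x_k)\cos^2(\vartheta/2)+(1+x_j)(1+x_k)\sin^2(\vartheta/2).
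\]
Thus $A_{jk}\ge0$, with equality only if $\{x_j,x_k\}=\{-1,1\}$. Our hypothesis excludes this for adjacent nodes. So $A$ is nonnegative and irreducible, with positive diagonal.

Let $M=\sum_j\omega_jf(x_j)f(x_j)^\T$ with $\omega_j\ge0$. For a polynomial $q$ of degree at most $n$, put $y_j=(-1)^jq(x_j)$. Taking inner products with the $\ell_j$ shows that
\begin{equation}\label{eq:pf}
Mq=\lambda q\quad\Longleftrightarrow\quad\omega_jy_j=\lambda(Ay)_j\quad(j=0,\ldots,n).
\end{equation}
If all $\omega_j$ are positive, the eigenvalues of $M$ are therefore the reciprocals of those of $\operatorname{diag}(\omega)^{-1}A$. By the Perron--Frobenius theorem, $\lambda_{\min}(M)$ is simple, and an eigenvector of $M$ belongs to it if and only if it alternates strictly in sign on the nodes.

\textit{Step 2: The eigenvector of $M_\rho$.}
Since $M_\rho$ is nonsingular, $\rho$ has at least $n+1$ support points. Gaussian quadrature gives a design on $n+1$ points of $\Omega$, with positive weights and the same information matrix. By Step~1, $\lambda$ is simple and $p$ alternates strictly on these nodes. Hence $p$ has $n$ simple zeros in $(a,b)$, and it also alternates strictly on $\xi_0,\ldots,\xi_n$.

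\textit{Step 3: Discarding the zeros.}
Stationarity means that $pp'=0$ at $\rho$-almost every interior point. So $\rho$ is concentrated on the $\xi_j$ and the zeros of $p$, and $M_\rho^+p=M_\rho p=\lambda p$. Apply \eqref{eq:pf} with nodes $\xi_j$ and weights $w_j$, choosing the sign of $p$ so that all $y_j$ are positive. This gives $w_j=\lambda(Ay)_j/y_j>0$. By the last assertion of Step~1, $\lambda$ is the simple smallest eigenvalue of $M_\rho^+$.
\end{proof}

\end{document}
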